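\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\let\hat\widehat

\begin{document}

\title{Implicit Regularization in Long Autoregressions:\\
Fits of Nearly Linear Order Succeed for Spectral Estimation,\\
Pointwise Inference, and Unit Root Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to analyze a stationary time series of length $n$ is to fit an autoregression whose order $p$ grows with $n$. How large $p$ may be is a question that goes back to Berk (1974), who assumed $p=o(n^{1/3})$. For quantities that involve the frequency response of the fitted filter, later theory stops near $p=n^{1/2}$, far below the orders used in spectral analysis.

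This paper determines the answer for uniform spectral estimation. For a linear process with summable coefficients, four moments and a positive spectral density, and for $p\to\infty$, the Yule--Walker (maximum entropy) estimate is uniformly consistent if and only if $p\log p=o(n)$. Throughout this range, for both the Yule--Walker and the least-squares fit, the stochastic error has exact order $\sqrt{p\log p/n}$ and Berk's central limit theorem holds. The augmented Dickey--Fuller statistic also keeps its classical null limit. The proof carries over an idea from the analysis of gradient descent for blind deconvolution: incoherent iterates are stable under perturbations of the sample, and stability keeps the next iterate incoherent.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Long autoregressions and empirical loss minimization}

Suppose we observe $X_1,\dots,X_n$ from a real, centered, stationary series with autocovariances $\gamma_k$ and spectral density $f(\theta)=\sum_k\gamma_ke^{ik\theta}$. An autoregression of order $p$ is fitted by solving
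\begin{equation}\label{eq:loss}
\text{minimize}_{a\in\mathbb{R}^{p+1},\,a_0=1}\quad
\frac1n\sum_{t}\Big(\sum_{j=0}^pa_jX_{t-j}\Big)^2 .
\end{equation}
The \emph{least-squares} (LS) fit sums over $p<t\le n$. The \emph{Yule--Walker} (YW) fit pads the sample with zeros and sums over $1\le t\le n+p$. We write $\hat a$ for the minimizer and $\hat\sigma^2$ for the minimum, and we identify a filter $a$ with its frequency response $a(\theta)=\sum_ja_je^{ij\theta}$. The best linear predictor of order $p$ has error filter $a^\star$ and error variance $\sigma_p^2$. Three classical uses of \eqref{eq:loss} concern us.
\begin{itemize}
\item \textbf{Spectral estimation.} The autoregressive spectral estimate \cite{Aka69,Par74,Bur75} and its population version are
\[
\hat f_p(\theta)=\frac{\hat\sigma^2}{|\hat a(\theta)|^2},\qquad
f_p(\theta)=\frac{\sigma_p^2}{|a^\star(\theta)|^2}.
\]
One wants $\hat f_p$ to be close to $f$ at all frequencies, so that it has no spurious peaks.
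\item \textbf{Pointwise inference.} Confidence intervals for $f(\theta)$, and in particular for the long-run variance $f(0)$, rest on a normal limit for $\hat f_p(\theta)$ \cite{Ber74}.
\item \textbf{Unit root testing.} Let $Y_t=X_1+\dots+X_t$. The augmented Dickey--Fuller statistic $\tau$ is the $t$-ratio of $Y_{t-1}$ in the regression of $X_t$ on $Y_{t-1},X_{t-1},\dots,X_{t-p}$ over $p<t\le n$ \cite{DF79,SD84}.
\end{itemize}

\subsection{How large may the order be?}

The order must grow in order to remove the bias, and the existing guarantees limit its growth severely (Table~\ref{tab}). The reason is easy to see. The Euclidean error of $\hat a$ is about $\sqrt{p/n}$. Passing to one value $\hat a(\theta)$ by the Cauchy--Schwarz inequality costs a factor $\sqrt p$, and the resulting bound $p/\sqrt n$ is useless beyond $p=\sqrt n$.

Larger orders do matter. A spectral density of smoothness $\alpha$ calls for $p\approx n^{1/(2\alpha+1)}$, which exceeds $n^{1/3}$ when $\alpha<1$ and $n^{1/2}$ when $\alpha<1/2$. In signal processing, orders comparable to $n$ are used on short records, and excessive orders are known to produce spurious peaks \cite{KM81}. This leads to the question: \emph{at what order does an autoregression without shrinkage or tapering actually break down?}

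\begin{table}[ht]
\centering
\caption{The best prior guarantees known to us, and those of this paper.}\label{tab}
\medskip
\begin{tabular}{l|l|l}
\hline
 & Prior theory & This paper\\
\hline\hline
Uniform consistency & $p=o(n^{1/2})$, from \cite{Ber74,LR85} & $p\log p=o(n)$; necessary for YW\\
Uniform stochastic error & $p/\sqrt n$ & $\sqrt{p\log p/n}$; exact order\\
Pointwise normality & $p=o(n^{1/3})$ \cite{Ber74} & $p\log p=o(n)$\\
Dickey--Fuller limit & $p=o(n^{1/2})$ \cite{CP02} & $p\log p=o(n)$\\
\hline
\end{tabular}
\end{table}

\subsection{This paper}

We show that the breakdown occurs at order $n/\log n$. Below that order,
\begin{quote}
\emph{the error of the fitted filter spreads evenly over the frequencies, although nothing in \eqref{eq:loss} asks it to.}
\end{quote}
The approach comes from Ma, Wang, Chi and Chen \cite{MWCC}, who proved that unregularized gradient descent stays incoherent with the sampling vectors in several nonconvex problems. In their treatment of blind deconvolution, one block of the Hessian is a sum of rank-one Fourier matrices with independent exponential weights, and incoherence means that the frequency response of the iterate stays flat. A sample autocovariance matrix has the same form, with the periodogram supplying the weights. We therefore view \eqref{eq:loss} as the limit of a gradient iteration and follow its trajectory in the supremum norm.

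\subsection{Notations}

The symbol $\int$ denotes the average over $[-\pi,\pi]$. Convolutions and the norms $\|\cdot\|_q$ refer to this average, and $|\cdot|$ is the Euclidean or Frobenius norm. For a matrix, $\|\cdot\|$ is the operator norm. Let $\cP$ be the span of $1,e^{i\theta},\dots,e^{ip\theta}$, and let $\Pi$ be the orthogonal projection onto $\cP$. For $h\in\cP$ we write $h_0=\int h$. The Fej\'er kernel $F_p$ has Fourier coefficients $(1-|k|/p)_+$. The periodogram is
\[
I=|x|^2=\sum_k\hat\gamma_ke^{ik\theta},\qquad x(\theta)=n^{-1/2}\sum_{t=1}^nX_te^{it\theta}.
\]
We take $p\ge2$ and put
\[
\eps=\sqrt{p/n},\qquad\delta=\sqrt{p\ell/n},
\]
where $\ell\ge\log p$ is a confidence parameter. In asymptotic statements, $\ell=\log p$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the law of the series.

\section{Implicit regularization -- a case study}

Consider the YW fit to standard Gaussian white noise. Up to scaling, it minimizes $\frac12\int|h|^2I-h_0$ over $h\in\cP$. Gradient descent with unit step, started at the population solution $h=1$, has increments
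\[
\Delta^0=1,\qquad\Delta^{t+1}=-\Pi\big((I-1)\Delta^t\big).
\]

\paragraph{Binning.} The periodogram does not concentrate. However, only its Fourier coefficients up to lag $p$ enter the iteration. We may thus replace $I-1$ by a local average $g$ over about $n/p$ adjacent frequencies, and $\|g\|_\infty\lesssim\delta$ with high probability. The iteration contracts in $L^2$ at rate $O(\delta)$. Since $\Pi$ has norm $O(\log p)$ on $L^\infty$, it also contracts in $L^\infty$ when $\delta\log p$ is small. This is a smooth version of the binning argument in \cite[Appendix C.4]{MWCC}, and it already covers $p\log^3p=o(n)$.

\paragraph{Why smallness is not enough.} The full range $\delta\to0$ requires more than a bound on $\|g\|_\infty$. A weight uniformly close to a constant can have orthonormal polynomials that grow like a power of the degree \cite{Den18}. We must use the randomness of $g$, and the difficulty is that $\Delta^t$ depends on $g$.

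\paragraph{A glimpse of the analysis.} Suppose the increments so far are flat. Then perturbing the sample moves the next increment very little, so its value at each frequency concentrates. It remains to locate the mean. This involves only the covariance of $g(\theta)$ and $\Delta^t(\theta)$ at a single frequency, where no union bound is needed. Each of the two factors is therefore smaller than its supremum bound by $\sqrt{\log p}$. Together they pay for the norm of $\Pi$.

\section{Main results}

We use two sets of hypotheses. The first plays the role of an incoherence condition on the population filter.

\begin{assumption}\label{as1}
For some $\kappa\ge1$, both $f$ and $f_p$ take values in $[\kappa^{-1},\kappa]$.
\end{assumption}

\begin{assumption}\label{as2}
$X_t=\sum_{j\in\mathbb{Z}}\psi_j\zeta_{t-j}$, where $\sum_j|\psi_j|<\infty$ and $\min f>0$. The $\zeta_s$ are i.i.d.\ with mean zero, variance one and a finite fourth moment.
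\end{assumption}

Assumption~\ref{as2} includes the model of \cite{Ber74}. It implies that $f_p\to f$ uniformly (Fact~\ref{fact:baxter}), so Assumption~\ref{as1} holds with one $\kappa$ for all $p$. The same is true when $f$ is positive and H\"older continuous of any exponent \cite[Theorem 12.1.3]{Sze75}, even if the autocovariances are not summable.

\subsection{Spectral estimation}

\begin{theorem}\label{thm:gauss}
Let the series be Gaussian and satisfy Assumption~\ref{as1}. There are $c_0,C>0$, depending only on $\kappa$, such that the following holds whenever $\ell\ge\log p$ and $\delta\le c_0$. With probability at least $1-2e^{-9\ell}$, both fits are unique and satisfy
\[
\|\hat a-a^\star\|_\infty\le C\delta,\qquad\|\hat f_p-f_p\|_\infty\le C\delta .
\]
On the same event, $\|\hat f_p^{\rm LS}-\hat f_p^{\rm YW}\|_\infty\le C\delta^2$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Suppose that Assumption~\ref{as2} holds, or that the series is Gaussian with a positive H\"older continuous spectral density. Let $p=p(n)\to\infty$ with $p<n$.
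\begin{enumerate}
\item[(a)] If $p\log p=o(n)$, then with probability tending to one, both fits satisfy
\[
c\sqrt{\frac{p\log p}{n}}\le\|\hat f_p-f_p\|_\infty\le C\sqrt{\frac{p\log p}{n}} .
\]
\item[(b)] $\|\hat f_p^{\rm YW}-f\|_\infty\to0$ in probability if and only if $p\log p=o(n)$.
\end{enumerate}
\end{theorem}

These theorems have several consequences.
\begin{itemize}
\item \textbf{Implicit regularization:} the largest error over all frequencies exceeds the Euclidean scale $\sqrt{p/n}$ by a factor $\sqrt{\log p}$, in place of $\sqrt p$.
\item \textbf{Every degree of smoothness:} under Assumption~\ref{as2}, let $a^\infty$ be the prediction error filter based on the infinite past. If $\sum_{j>p}|a_j^\infty|=O(p^{-\alpha})$ for some $\alpha>0$, then $p\asymp(n/\log n)^{1/(2\alpha+1)}$ gives the usual nonparametric rate $\|\hat f_p-f\|_\infty=O_\PP((\log n/n)^{\alpha/(2\alpha+1)})$.
\item \textbf{Data-driven orders:} if Assumption~\ref{as1} holds for all orders, take $\ell=\log n$ in Theorem~\ref{thm:gauss}. A union bound then covers all $2\le p\le c_0^2n/\log n$ at once.
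\item \textbf{Stability of least squares:} the polynomial $\sum_ja_j^\star z^j$ has no zero in the closed unit disc. By Rouch\'e's theorem, neither does the LS polynomial on the event of Theorem~\ref{thm:gauss}, if $c_0$ is small.
\end{itemize}

\subsection{Pointwise inference}

\begin{theorem}\label{thm:clt}
Let Assumption~\ref{as2} hold, with $p\to\infty$ and $p\log p=o(n)$. Fix distinct $\theta_1,\dots,\theta_d\in[0,\pi]$. For either fit, the variables
\[
\sqrt{\frac np}\,\Big(\frac{\hat f_p(\theta_j)}{f_p(\theta_j)}-1\Big),\qquad1\le j\le d,
\]
converge jointly to independent centered normal variables. The variance is $2$ if $0<\theta_j<\pi$ and $4$ otherwise.
\end{theorem}

By Fact~\ref{fact:baxter}, one may replace $f_p$ by $f$ when $\sum_{j>p}|a_j^\infty|=o(\sqrt{p/n})$.

\subsection{Unit root testing}

\begin{theorem}\label{thm:adf}
Let Assumption~\ref{as2} hold, with $p\to\infty$ and $p\log p=o(n)$. Then, for a standard Brownian motion $W$,
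\[
\tau\ \Longrightarrow\ \frac{W(1)^2-1}{2\big(\int_0^1W(u)^2\,du\big)^{1/2}} .
\]
\end{theorem}

\section{Related work}

Autoregressive approximation has a large literature. We recall the parts closest to our results.
\begin{itemize}
\item \emph{Autoregressions of growing order.} Berk \cite{Ber74} proved consistency and the normal limit of Theorem~\ref{thm:clt} for the LS fit when $p^3/n\to0$. Lewis and Reinsel \cite{LR85} treated vector series, with Euclidean consistency when $p^2/n\to0$. Bounds on the largest coefficient error were developed in \cite{ACH82,HK86}, for orders up to $o(\sqrt{n/\log n})$. Shibata \cite{Shi81} studied integrated squared error for $p=o(\sqrt n)$, and Wang and Politis \cite{WP21} extended consistency to nonlinear series.
\item \emph{Unit roots.} Said and Dickey \cite{SD84} obtained the limit in Theorem~\ref{thm:adf} for ARMA errors and $p=o(n^{1/3})$. Chang and Park \cite{CP02} reached $p=o(n^{1/2})$. They allow martingale difference innovations, as do several of the papers above. Our improvement concerns the order, and we assume independent innovations.
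\item \emph{Linear smoothers.} The rate $\sqrt{p\log p/n}$ is classical for lag-window estimates \cite{WV67,LW10}, and Xiao and Wu \cite{XW12} used such estimates to bound sample autocovariance matrices in operator norm. Lemmas~\ref{lem:symbol} and~\ref{lem:lower} are results of this kind. Operator norm bounds control $\hat a$ in $L^2$, which is the starting point of our analysis.
\end{itemize}

From \cite{MWCC} we take the induction between incoherence and stability along a trajectory, the binning of adjacent frequencies, and the use of the logarithmic $L^1$ norm of the Dirichlet kernel. There, stability is measured by leaving out one sample. Here every observation enters every frequency, so we bound all perturbations of the sample together and apply Gaussian concentration. Leave-one-out copies return when we remove the Gaussian assumption by Lindeberg's method \cite{Cha06}. That step uses an $L^q$ perturbation argument known from the Steklov problem for orthogonal polynomials; see \cite{DR17,Den18}. Our lower bound uses decoupling and Sudakov minoration as in \cite{Tal92}, and Appendix~\ref{app:point} uses the standard cumulant calculus \cite{Bri81}.

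\section{A general recipe for trajectory analysis}\label{sec:recipe}

\subsection{General model}

We first put both fits into one form. Let $V=2F_{2p}-F_p$ be the de la Vall\'ee Poussin kernel. Its coefficients $v_k\in[0,1]$ equal one for $|k|\le p$ and vanish for $|k|\ge2p$, and $\|V\|_1\le3$. Define the binned error
\[
g=V*(I-f),\qquad\text{so that}\qquad\Pi(Ih)=\Pi(fh)+\Pi(gh)\quad\text{for }h\in\cP .
\]
For the YW fit put $\xi_1=\xi_2=0$. For the LS fit put
\[
\xi_1(\theta)=n^{-1/2}\sum_{j=1}^pX_je^{ij\theta},\qquad
\xi_2(\theta)=n^{-1/2}\sum_{j=1}^pX_{n+1-j}e^{-ij\theta}.
\]
The coefficients of $\sqrt n\,\Pi(\xi_1a)$ and $\sqrt n\,\Pi(\xi_2a)$ are then the zero-padded residuals at times $t\le p$ and $t>n$. In both cases the loss \eqref{eq:loss} equals
\[
\langle Ma,a\rangle=\int|a|^2I-\|\Pi(\xi_1a)\|_2^2-\|\Pi(\xi_2a)\|_2^2
\]
for a self-adjoint operator $M$ on $\cP$. When $M\succ0$, set $\hat h=M^{-1}1$. Then
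\begin{equation}\label{eq:h}
\hat\sigma^2=1/\hat h_0,\qquad\hat a=\hat h/\hat h_0,\qquad\hat f_p=\hat h_0/|\hat h|^2 .
\end{equation}
The same formulas hold in the population, with $Th=\Pi(fh)$ and $h^\star=T^{-1}1$. Under Assumption~\ref{as1}, both $h_0^\star$ and $|h^\star|$ lie in $[\kappa^{-1},\kappa]$.

Let $\cK=T^{-1}\Pi$. On triples $H=(h,w_1,w_2)\in\cP^3$ define
\[
\cA H=\bK(GH),\qquad\bK=\mathrm{diag}(\cK,\Pi,\Pi),\qquad
G=\begin{pmatrix}-g&\overline{\xi_1}&\overline{\xi_2}\\ \xi_1&0&0\\ \xi_2&0&0\end{pmatrix}.
\]
We call $G$ the \emph{symbol} of the sample. With $H^\star=(h^\star,0,0)$, the equation
\begin{equation}\label{eq:fixed}
H=H^\star+\cA H
\end{equation}
says exactly that $w_i=\Pi(\xi_ih)$ and $Mh=1$. Its solution is denoted by $\hat H=(\hat h,\hat w_1,\hat w_2)$. The iteration $H^{t+1}=H^\star+\cA H^t$, started at $H^\star$, is gradient descent preconditioned by $\bK$. It is used only in the analysis. Its increments are
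\[
\Delta^t=\cA^tH^\star,\qquad t\ge0 .
\]

\subsection{Outline of the recipe}
\begin{itemize}
\item \textbf{Step 1:} show that $G$ is small, so that $\cA$ contracts in $L^2$.
\item \textbf{Step 2:} compare the trajectories of two samples. Their distance is governed by the supremum norms of the earlier increments.
\item \textbf{Step 3:} prove by induction that the increments decay in $L^\infty$, for Gaussian data.
\item \textbf{Step 4:} pass to general innovations by leaving out one at a time.
\end{itemize}

\section{Analysis for Gaussian series}\label{sec:gauss}

This section proves Theorem~\ref{thm:gauss}. We fix one of the two fits, and constants depend only on $\kappa$. Taking $c_0$ small ensures $4p\le n$.

\subsection{Step 1: characterizing the contraction}

The first lemma is deterministic.

\begin{lemma}\label{lem:kernel}
Under Assumption~\ref{as1}, for every bounded $U$ and every $1<q<\infty$,
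\[
\|\bK U\|_2\le\kappa\|U\|_2,\qquad
\|\bK U\|_\infty\lesssim\log p\,\|U\|_\infty,\qquad
\|\bK U\|_q\le C_q\|U\|_q .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:kernel}.\end{proof}

\begin{lemma}\label{lem:symbol}
Under the hypotheses of Theorem~\ref{thm:gauss}, for every $\theta$,
\[
|\EE G(\theta)|\lesssim\eps^2,\qquad\EE|G(\theta)-\EE G(\theta)|^2\lesssim\eps^2 .
\]
Moreover, there is $C_1\ge1$ such that $\|G\|_\infty\le C_1\delta$ with probability at least $1-e^{-10\ell}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:symbol}.\end{proof}

On this event, for small $c_0$,
\begin{equation}\label{eq:contract}
\|\cA H\|_2\le\kappa C_1\delta\|H\|_2,\qquad
M\succeq\kappa^{-1}-\|g\|_\infty-\|\xi_1\|_\infty^2-\|\xi_2\|_\infty^2\ge(2\kappa)^{-1}.
\end{equation}

\subsection{Step 2: introducing the perturbed sequences}

Let $X,X'\in\mathbb{R}^n$ be two samples. Primes mark the objects built from $X'$.

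\begin{lemma}\label{lem:perturb}
If $\|G\|_\infty\le1$ and $\|G'\|_\infty\le1$, then for every $H\in\cP^3$,
\[
\|(\cA-\cA')H\|_2\lesssim n^{-1/2}\,|X-X'|\,\|H\|_\infty .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:perturb}.\end{proof}

The left side is an $L^2$ norm, so it can be propagated by \eqref{eq:contract}. The right side is small when $H$ is incoherent.

\subsection{Step 3: establishing the incoherence condition by induction}

Let $\rho=C_2\delta$, where $C_2\ge2\kappa C_1$ is chosen below. We then choose $c_0$ so that $\rho\le1/2$. No hidden constant in this subsection depends on $C_2$ or $t$. The induction hypotheses define the sets of samples
\[
\Omega_t=\big\{X:\ \|G\|_\infty\le C_1\delta,\quad\|\Delta^j\|_\infty\le\kappa\rho^j\ \text{ for }0\le j\le t\big\}.
\]
Lemma~\ref{lem:symbol} gives the base case $\PP(\Omega_0^c)\le e^{-10\ell}$. On $\Omega_0$, \eqref{eq:contract} gives $\|\Delta^t\|_\infty\le\sqrt{p+1}\,\kappa(\rho/2)^t$. Hence $\Omega_t=\Omega_{t_0}$ for all $t\ge t_0=\lceil\log_2p\rceil$.

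We claim that $\PP(\Omega_t\setminus\Omega_{t+1})\le e^{-10\ell}$ for each $t<t_0$. Assume this for the earlier indices. Since $t_0+1\le p\le e^\ell$, we then have $\PP(\Omega_t^c)\le e^{-9\ell}$. Write $\EE_t$ for expectation conditional on $\Omega_t$.

\begin{itemize}
\item \textbf{Step 3(a): proximity of the trajectories.} For $X,X'\in\Omega_t$, telescoping gives
\[
\Delta^{t+1}-(\Delta')^{t+1}=\sum_{j=0}^t\cA^{t-j}(\cA-\cA')(\Delta')^j .
\]
By \eqref{eq:contract} and Lemma~\ref{lem:perturb},
\begin{equation}\label{eq:lip}
\|\Delta^{t+1}-(\Delta')^{t+1}\|_\infty
\lesssim\sqrt{\frac pn}\,|X-X'|\sum_{j=0}^t\Big(\frac\rho2\Big)^{t-j}\rho^j
\lesssim\eps\rho^t\,|X-X'| .
\end{equation}

\item \textbf{Step 3(b): fluctuations.} By \eqref{eq:lip}, $\Delta^{t+1}(\theta)$ is $O(\eps\rho^t)$-Lipschitz on $\Omega_t$. The covariance matrix of $X$ has norm at most $\kappa$. Apply the conditional concentration bound of Fact~\ref{fact:gauss}(ii) on the grid of Fact~\ref{fact:poly}. With conditional probability at least $1-e^{-10\ell}$,
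\begin{equation}\label{eq:fluct}
\|\Delta^{t+1}-\EE_t\Delta^{t+1}\|_\infty\lesssim\sqrt\ell\,\eps\rho^t=\delta\rho^t .
\end{equation}
For $t\ge1$, the estimate \eqref{eq:lip} at the previous index holds on $\Omega_t\subset\Omega_{t-1}$. Thus Fact~\ref{fact:gauss}(ii) also gives
\begin{equation}\label{eq:var}
\EE_t|\Delta^t(\theta)-\EE_t\Delta^t(\theta)|^2\lesssim(\eps\rho^{t-1})^2 .
\end{equation}
For $t=0$ the left side of \eqref{eq:var} is zero.

\item \textbf{Step 3(c): the mean.} Lemma~\ref{lem:symbol} and the Cauchy--Schwarz inequality give
\[
|\EE_tG(\theta)|\lesssim\eps^2+\eps\,\PP(\Omega_t^c)^{1/2}\le\eps^2+\eps/p,\qquad
\EE_t|G(\theta)-\EE_tG(\theta)|^2\lesssim\eps^2 .
\]
Split $\EE_t[G(\theta)\Delta^t(\theta)]$ into a product of means and a covariance. By \eqref{eq:var},
\[
\|\EE_t[G\Delta^t]\|_\infty\lesssim(\eps^2+\eps/p)\rho^t+\eps^2\rho^{t-1}.
\]
The operator $\bK$ is deterministic, and $\eps^2\log p\le\delta^2\le\delta\rho$. Lemma~\ref{lem:kernel} therefore yields
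\begin{equation}\label{eq:mean}
\|\EE_t\Delta^{t+1}\|_\infty=\|\bK\,\EE_t[G\Delta^t]\|_\infty\lesssim\delta\rho^t .
\end{equation}

\item \textbf{Step 3(d): combining the bounds.} Together, \eqref{eq:fluct} and \eqref{eq:mean} give $\|\Delta^{t+1}\|_\infty\le C\delta\rho^t$. This is at most $\kappa\rho^{t+1}$ once $C_2\ge C$, which proves the claim.
\end{itemize}

We conclude that, with probability at least $1-e^{-9\ell}$,
\begin{equation}\label{eq:all}
\|\Delta^t\|_\infty\le\kappa\rho^t\quad\text{for all }t,\qquad
\hat H=\sum_{t\ge0}\Delta^t,\qquad\|\hat H-H^\star\|_\infty\le2\kappa\rho .
\end{equation}
The first component of $\Delta^1$ is $-\cK(gh^\star)$ for both fits. When \eqref{eq:all} holds for both, it follows that
\begin{equation}\label{eq:two}
\|\hat h^{\rm LS}-\hat h^{\rm YW}\|_\infty\le4\kappa\rho^2 .
\end{equation}
The maps in \eqref{eq:h} are Lipschitz for $\|\cdot\|_\infty$ on a fixed neighborhood of $h^\star$. Theorem~\ref{thm:gauss} follows. \qed

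\section{Analysis for linear processes}\label{sec:linear}

This section proves Theorem~\ref{thm:sharp}. We begin with a lower bound for Gaussian data.

\begin{lemma}\label{lem:lower}
Let the series be Gaussian with $\kappa^{-1}\le f\le\kappa$. If $p\to\infty$ and $\delta\le c_0$ for a small $c_0$, then $\|F_p*g\|_\infty\ge c\delta$ with probability tending to one.
\end{lemma}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Step 4: leaving out one innovation}

Under Assumption~\ref{as2}, let $G$ be the LS symbol, which determines the YW symbol. Let $G^{\rm g}$ be its counterpart with standard normal innovations. Symbols range over a finite-dimensional real vector space.

\begin{lemma}\label{lem:loo}
Let Assumption~\ref{as2} hold, with $p\to\infty$ and $4p\le n$. Let $\Phi=\Phi_n$ be bounded $C^3$ functions of the symbol such that, everywhere,
\[
|D^r\Phi[U_1,\dots,U_r]|\le\big(p^{1/20}/\eps\big)^r\prod_{i=1}^r\|U_i\|_\infty,\qquad r=1,2,3 .
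\]
Then $\EE\Phi(G)-\EE\Phi(G^{\rm g})\to0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:loo}.\end{proof}

Two observations supply test functions for this lemma.

\paragraph{Smoothness of the solution.} Take $q=40$ in Lemma~\ref{lem:kernel}. On the ball $\|G\|_\infty<1/(2C_{40})$, the inverse of $1-\cA$ has norm at most $2$ in $L^{40}$. The $r$th derivative of the solution $\hat H(G)$ of \eqref{eq:fixed} is a sum of $r!$ products of this inverse and the operators $\bK U_i$, applied to $H^\star$. By Fact~\ref{fact:poly},
\begin{equation}\label{eq:smooth}
\|D^r\hat H[U_1,\dots,U_r]\|_\infty\lesssim p^{1/40}\prod_i\|U_i\|_\infty,\qquad r=1,2,3 .
\end{equation}

\paragraph{Smooth cutoffs.} Let $m=2\lceil\log p\rceil$. On trigonometric polynomials of degree at most $2p$, Fact~\ref{fact:poly} gives $\|U\|_m\le\|U\|_\infty\lesssim\|U\|_m$. Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $b>0$ define
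\[
\chi_b(U)=\chi\big(\|U\|_m/(b\delta)\big).
\]
This equals one if $\|U\|_\infty\le b\delta$ and zero if $\|U\|_\infty\ge Cb\delta$. Differentiating $\int|U|^m$ and using H\"older's inequality bounds its $r$th derivative by $(Cm/(b\delta))^r$, for $r\le3$.

\medskip
Now let $\delta\to0$. The factor $\chi_{C_1}(G)$ is then supported in the ball where \eqref{eq:smooth} holds. For each fixed $b$, Lemma~\ref{lem:loo} thus applies to
\[
\chi_{C_1}(G)\,\chi_b(\hat H-H^\star)\qquad\text{and}\qquad
\chi_{C_1}(G)\,\chi_b(\hat h^{\rm LS}-\hat h^{\rm YW}).
\]
For Gaussian innovations, the first has expectation tending to one when $b=2\kappa C_2$, by \eqref{eq:all}. The second does so for every $b>0$, by \eqref{eq:two}. Consequently, under Assumption~\ref{as2}, both fits satisfy
\begin{equation}\label{eq:general}
\|G\|_\infty\lesssim\delta,\qquad M\succeq(2\kappa)^{-1},\qquad\|\hat H-H^\star\|_\infty\lesssim\delta
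\end{equation}
with probability tending to one, and $\|\hat h^{\rm LS}-\hat h^{\rm YW}\|_\infty=o_\PP(\delta)$. Similarly, the test function $\chi_b(F_p*g)$ with small $b$ extends Lemma~\ref{lem:lower} to Assumption~\ref{as2}, in the whole range $\delta\le c_0$.

\subsection{The threshold}

The upper bound in Theorem~\ref{thm:sharp}(a) follows from \eqref{eq:general} and \eqref{eq:h}, or from Theorem~\ref{thm:gauss} in the Gaussian case.

For the lower bound, recall the moment matching property of the Yule--Walker equations: for $|k|\le p$, the Fourier coefficients of $f_p$ are $\gamma_k$ and those of $\hat f_p^{\rm YW}$ are $\hat\gamma_k$. Convolution with a Fej\'er kernel does not increase the supremum norm. Hence, for every $p'\le p$,
\begin{equation}\label{eq:match}
\min\big\{\|\hat f_p^{\rm YW}-f_p\|_\infty,\ \|\hat f_p^{\rm YW}-f\|_\infty\big\}\ge\|F_{p'}*(I-f)\|_\infty .
\end{equation}
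Since $F_p*(I-f)=F_p*g$, taking $p'=p$ proves the lower bound in (a) for the YW fit. The LS estimate differs from it by $o_\PP(\delta)$.

Sufficiency in (b) follows from (a) and $\|f_p-f\|_\infty\to0$. For necessity, suppose $p\log p\ge\eta n$ along a subsequence, where $\eta>0$. Choose $p'\le p$ with $p'\log p'/n\to\min(\eta,c_0^2)/2$. By Lemma~\ref{lem:lower} and its extension, applied at order $p'$, the right side of \eqref{eq:match} exceeds a positive constant with probability tending to one. \qed

\section{Analysis for pointwise inference}

The uniform bound $O(\delta^2)$ on the nonlinear terms need not be negligible against $\eps$. At a fixed frequency we can do better, by estimating the early increments directly and using \eqref{eq:all} for the rest. Define
\[
S(\theta)=\sum_{k=0}^p(\hat\gamma_k-\EE\hat\gamma_k)e^{ik\theta}.
\]

\begin{lemma}\label{lem:point}
Under the hypotheses of Theorem~\ref{thm:clt} with Gaussian innovations, both fits satisfy, for fixed $\theta$,
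\[
\frac{\hat h(\theta)}{h^\star(\theta)}-1=-\frac{S(\theta)}{f(\theta)}+o_\PP(\eps),\qquad
\frac{\hat h_0}{h_0^\star}-1=o_\PP(\eps).
\]
Moreover, $S(\theta)=O_\PP(\eps)$, and the variables $2\,\mathrm{Re}\,S(\theta_j)/(\eps f(\theta_j))$ have the joint limit stated in Theorem~\ref{thm:clt}.
\end{lemma}
\begin{proof}See Appendix~\ref{app:point}.\end{proof}

Put $z_0=\eps^{-1}(\hat h_0/h_0^\star-1)$ and $z_j=\eps^{-1}(\hat h(\theta_j)/h^\star(\theta_j)-1)$ for $1\le j\le d$. Let $\varphi$ be a fixed bounded smooth function with bounded derivatives. By \eqref{eq:smooth}, Lemma~\ref{lem:loo} applies to $\chi_{C_1}(G)$ and to $\chi_{C_1}(G)\varphi(z_0,\dots,z_d)$. Thus, for general innovations too, the $z_j$ are tight and the variables $z_0-2\,\mathrm{Re}\,z_j$ have the stated normal limit. Finally, \eqref{eq:h} gives
\[
\frac{\hat f_p(\theta_j)}{f_p(\theta_j)}=\frac{1+\eps z_0}{|1+\eps z_j|^2}
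=1+\eps(z_0-2\,\mathrm{Re}\,z_j)+O_\PP(\eps^2).
\]
This proves Theorem~\ref{thm:clt}. \qed

\section{Analysis for unit root testing}

We use the LS fit, and sums over $t$ run from $p+1$ to $n$. Let $\hat e_t=\sum_j\hat a_jX_{t-j}$ and $L_t=(X_{t-1},\dots,X_{t-p})^\top$. Define
\[
N=\sum_tY_{t-1}\hat e_t,\qquad r=\sum_tY_{t-1}L_t,\qquad
D=\sum_tY_{t-1}^2-r^\top\Big(\sum_tL_tL_t^\top\Big)^{-1}r .
\]
Partitioned regression gives
\[
\tau=\frac{N}{s\sqrt D},\qquad s^2=\frac{n\hat\sigma^2-N^2/D}{n-2p-1}.
\]
Under Assumption~\ref{as2}, the invariance principle $n^{-1/2}Y_{\lfloor nu\rfloor}\Rightarrow\sqrt{f(0)}\,W(u)$ holds on $[0,1]$ \cite{Han79}. By \eqref{eq:general} and Fact~\ref{fact:baxter}, we have $\hat\sigma^2\to\sigma^2$ and
\[
\hat a(0)=\sum_j\hat a_j\to\sigma/\sqrt{f(0)}
\]
in probability, where $\sigma^2$ is the prediction error variance given the infinite past.

\paragraph{The denominator.} Each coordinate of $r$ is a quadratic form in $X_1,\dots,X_n$ with coefficients bounded by one. Its mean is $O(n)$, by summability of $\gamma$, and its variance is $O(n^2)$, by Fact~\ref{fact:var}. Hence $|r|^2=O_\PP(pn^2)$. The matrix $\sum_tL_tL_t^\top$ is a principal submatrix of $nM$. By \eqref{eq:general}, the term subtracted in $D$ is therefore $O_\PP(pn)$, and
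\[
D/n^2\Rightarrow f(0)\int_0^1W(u)^2\,du .
\]

\paragraph{The numerator.} Let $Z_t=\sum_j\hat a_jY_{t-j}$, with $Y_t=0$ for $t\le0$. Then $Z_t-Z_{t-1}=\hat e_t$. The residuals are orthogonal to the $p$ lags, so $\sum_tY_{t-1-j}\hat e_t=N$ for every $0\le j\le p$. Multiplying by $\hat a_j$ and summing gives the exact identity
\[
\hat a(0)N=\sum_tZ_{t-1}(Z_t-Z_{t-1})=\tfrac12\big(Z_n^2-Z_p^2-n\hat\sigma^2\big).
\]
The zero-padded residuals sum to $\hat a(0)Y_n$, and those at the two ends are the coefficients of $\sqrt n\,\hat\sigma^2\hat w_1$ and $\sqrt n\,\hat\sigma^2\hat w_2$. Therefore
\[
Z_p=\sqrt n\,\hat\sigma^2\hat w_1(0),\qquad Z_n=\hat a(0)Y_n-\sqrt n\,\hat\sigma^2\hat w_2(0).
\]
By \eqref{eq:general}, $\|\hat w_i\|_\infty=O_\PP(\delta)\to0$. Jointly with the limit of $D/n^2$, we obtain
\[
N/n\Rightarrow\tfrac12\,\sigma\sqrt{f(0)}\,\big(W(1)^2-1\big).
\]
In particular $N^2/D=O_\PP(1)$, so $s\to\sigma$ in probability. Theorem~\ref{thm:adf} follows. \qed

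\section{Discussions}

An unregularized autoregression remains reliable for all orders $o(n/\log n)$, and this range is exact for uniform consistency of the Yule--Walker estimate. Several questions are not settled here.
\begin{itemize}
\item \emph{The last logarithm.} We have not shown that $p\log p=o(n)$ is necessary in Theorems~\ref{thm:clt} and~\ref{thm:adf}. They may hold for all $p=o(n)$. In that range the symbol is large at some frequencies, and the contraction in Step 1 is lost.
\item \emph{Other fits.} The converse in Theorem~\ref{thm:sharp}(b) uses moment matching, which least squares lacks. We have not analyzed Burg's lattice algorithm.
\item \emph{Other models.} Dependent innovations, deterministic trends and vector series of growing dimension all require additional work.
\end{itemize}

\appendix

\section{Proofs for Gaussian series}

For a function $u$ with Fourier coefficients $u_k$, let $T_n(u)=(u_{s-t})_{s,t=1}^n$. We use the bounds $\|T_n(u)\|\le\|u\|_\infty$ and $|T_n(u)|\le\sqrt n\,\|u\|_2$. The sample has covariance matrix $\Sigma=T_n(f)$.

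\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}

It suffices to treat $\cK$, since $\Pi$ is the case $f=1$. The $L^2$ bound follows from $T\succeq\kappa^{-1}$.

Let $\phi_k$ be the orthonormal polynomials of the weight $f$, and let $\phi_p^*$ be the reversed polynomial. On the circle, $|\phi_p|^2=|\phi_p^*|^2=1/f_p\le\kappa$. With $z=e^{i\theta}$ and $w=e^{i\omega}$, the integral kernel of $\cK$ is given by the Christoffel--Darboux formula \cite[Section 11.4]{Sze75}:
\[
K(\theta,\omega)=\sum_{k=0}^p\phi_k(z)\overline{\phi_k(w)}
=\frac{\phi_p^*(z)\overline{\phi_p^*(w)}-z\phi_p(z)\overline{w\phi_p(w)}}{1-z\overline w}.
\]
This gives $|K(\theta,\omega)|\le2\kappa/|1-z\overline w|$. Also $|K(\theta,\omega)|\le\kappa(p+1)$, because $\|T^{-1}\|\le\kappa$. Integrating the smaller of the two bounds proves the $L^\infty$ estimate.

Let $\mathcal R$ be the projection onto all nonnegative frequencies. Used for $|z|<1$, the same formula gives
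\[
\cK u=\phi_p^*\,\mathcal R\big(\overline{\phi_p^*}\,u\big)-z\phi_p\,\mathcal R\big(\overline{z\phi_p}\,u\big).
\]
By the theorem of M. Riesz \cite{Zyg02}, $\mathcal R$ is bounded on $L^q$ for $1<q<\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:symbol}}\label{app:symbol}

Each $\xi_i(\theta)$ is a centered Gaussian variable with $\EE|\xi_i(\theta)|^2\le\kappa\eps^2$. Next, $\EE\hat\gamma_k=(1-|k|/n)\gamma_k$, so
\[
\EE g=-\frac1n\sum_k|k|v_k\gamma_ke^{ik\theta}=-\frac{2p}{n}\big(V*f-F_{2p}*V*f\big).
\]
Thus $\|\EE g\|_\infty\le12\kappa\eps^2$.

Up to a deterministic term, $g(\theta)=X^\top B_\theta X/n$, where
\begin{equation}\label{eq:B}
(B_\theta)_{st}=v_{s-t}\cos((s-t)\theta),\qquad\|B_\theta\|\le3p,\qquad|B_\theta|^2\le3np .
\end{equation}
By Fact~\ref{fact:gauss}(iii), $\mathrm{Var}\,g(\theta)\lesssim\eps^2$, and $|g(\theta)-\EE g(\theta)|\lesssim\eps\sqrt u+\eps^2u$ with probability at least $1-2e^{-u}$. Take $u$ to be a large multiple of $\ell$. A union bound over the grid of Fact~\ref{fact:poly}, for $g$, $\xi_1$ and $\xi_2$, completes the proof. \qed

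\subsection{Proof of Lemma~\ref{lem:perturb}}\label{app:perturb}

By Parseval's identity, $\|\xi_i-\xi_i'\|_2$ and $\|x-x'\|_2$ are at most $n^{-1/2}|X-X'|$. This handles the entries of $G-G'$ that involve $\xi_i$.

For the remaining entry, let $h,u\in\cP$ with $\|u\|_2=1$. The product $h\overline u$ has frequencies in $[-p,p]$, and $|I-I'|\le|x-x'|(|x|+|x'|)$. Hence
\[
\Big|\int(g-g')h\overline u\Big|=\Big|\int(I-I')h\overline u\Big|
\le\|h\|_\infty\|x-x'\|_2\big(\|xu\|_2+\|x'u\|_2\big).
\]
Finally, $\|xu\|_2^2=\int(f+g)|u|^2\le\kappa+1$, and likewise for $x'$. Take the supremum over $u$ and use $\|T^{-1}\|\le\kappa$. \qed

\section{Proofs for linear processes}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Let $J=\lfloor\sqrt p\rfloor$ and $\omega_j=1+j/J$ for $1\le j\le J$. Write $X=\Sigma^{1/2}y$ with $y$ standard normal. Up to a deterministic term, $(F_p*g)(\omega_j)=y^\top A_jy$, where
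\[
A_j=\frac1n\Sigma^{1/2}T_n(u_j)\Sigma^{1/2},\qquad
u_j(\omega)=\tfrac12\big(F_p(\omega-\omega_j)+F_p(\omega+\omega_j)\big).
\]
We have $\|A_j\|\lesssim\eps^2$ and $|A_j|\lesssim\eps$. On the interval $|\omega-\omega_j|\le1/p$, we have $u_j\gtrsim p$, while $u_i=O(1)$ for $i\ne j$. So $\|u_i-u_j\|_2^2\gtrsim p$ for large $p$. Since $\Sigma\succeq\kappa^{-1}$ and $4p\le n$, this gives $|A_i-A_j|\gtrsim\eps$.

Take an independent copy $y'$, with binned error $g'$. The vectors $y_\pm=(y\pm y')/\sqrt2$ are independent and standard normal, and
\[
(F_p*g)(\omega_j)-(F_p*g')(\omega_j)=2\langle y_+,A_jy_-\rangle .
\]
By Gaussian concentration, the bounds $|A_jy_-|\lesssim\eps$ and $|(A_i-A_j)y_-|\gtrsim\eps$ hold for all $i\ne j$, except with probability $Cp\,e^{-c/\eps^2}$. This tends to zero when $c_0$ is small, because $\eps^{-2}\ge c_0^{-2}\log p$.

Condition on such a $y_-$. By Fact~\ref{fact:gauss}(iv) and (i), $\max_j\langle y_+,A_jy_-\rangle$ has mean at least $c\eps\sqrt{\log p}=c\delta$ and fluctuations $O(\eps)=o(\delta)$. Therefore
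\[
\PP\big(\|F_p*g\|_\infty<c\delta/2\big)^2
\le\PP\big(\|F_p*g\|_\infty+\|F_p*g'\|_\infty<c\delta\big)\to0 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:loo}}\label{app:loo}

Replace the innovations by standard normal variables one at a time. For fixed $n$ the hybrid samples converge in mean square, so it suffices to sum the effects of the single replacements.

Let $E=\{1,\dots,p\}\cup\{n-p+1,\dots,n\}$ and $\psi^{(s)}=(\psi_{t-s})_{t=1}^n$. Put
\[
\alpha_s=\sum_{t=1}^n|\psi_{t-s}|,\qquad\beta_s=\sum_{t\in E}|\psi_{t-s}| .
\]
These numbers are bounded, with $\sum_s\alpha_s\lesssim n$ and $\sum_s\beta_s\lesssim p$. In a hybrid sample, let $G^{(s)}$ be the leave-one-out symbol obtained by setting $\zeta_s=0$. Then
\[
G=G^{(s)}+\zeta_sU_s+\zeta_s^2R_s,
\]
where $(G^{(s)},U_s)$ is independent of $\zeta_s$ and $R_s$ is deterministic.

\begin{enumerate}
\item The only nonzero entry of $R_s$ is $-n^{-1}V*|\sum_{t=1}^n\psi_{t-s}e^{it\theta}|^2$. Hence
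\[
r_s:=\|R_s\|_\infty/\eps\lesssim\alpha_s/\sqrt{np}.
\]
\item The $\xi$-entries of $U_s$ are bounded by $\beta_s/\sqrt n$. Its $g$-entry is $-\sum_{k\ne s}c_k(\theta)\zeta_k$, where $c_k(\theta)=\frac2n(\psi^{(s)})^\top B_\theta\psi^{(k)}$ and $B_\theta$ is as in \eqref{eq:B}. Taking absolute values entrywise gives bounds $|c_k(\theta)|\le\bar c_k$ that do not depend on $\theta$. By Young's inequality,
\[
\sum_k\bar c_k^2\le\frac4{n^2}\,\alpha_s^2\Big(\sum_j|\psi_j|\Big)^2\sum_jv_j^2\lesssim\frac{\alpha_s^2p}{n^2}.
\]
Symmetrize the innovations, and apply Hoeffding's inequality on the grid of Fact~\ref{fact:poly}. This yields
\[
\EE\Big\|\sum_{k\ne s}c_k\zeta_k\Big\|_\infty^4\lesssim\log^2p\ \EE\Big(\sum_k\bar c_k^2\zeta_k^2\Big)^2
\lesssim\log^2p\,\Big(\sum_k\bar c_k^2\Big)^2 .
\]
Thus $u_s:=\|U_s\|_\infty/\eps$ satisfies
\[
(\EE u_s^4)^{1/4}\lesssim\alpha_s\sqrt{\log p/n}+\beta_s/\sqrt p .
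\]
\item Expand $\Phi$ to first order in $\zeta_s^2R_s$, and then expand in $\zeta_sU_s$. With derivatives evaluated at $G^{(s)}$,
\[
\Phi(G)=\Phi(G^{(s)})+\zeta_sD\Phi[U_s]+\zeta_s^2\big(D\Phi[R_s]+\tfrac12D^2\Phi[U_s,U_s]\big)+\mathrm{Rem}_s,
\]
where
\[
|\mathrm{Rem}_s|\le p^{3/20}\big(|\zeta_s|^3u_s^3+|\zeta_s|^3u_sr_s+\zeta_s^4r_s^2\big).
\]
\end{enumerate}
By independence, the expectation of the explicit terms depends only on the first two moments of $\zeta_s$. It is therefore unchanged by the replacement. Summing the remainders,
\[
|\EE\Phi(G)-\EE\Phi(G^{\rm g})|\lesssim p^{3/20}\sum_s\big(\EE u_s^3+r_s\EE u_s+r_s^2\big)
\lesssim p^{3/20}\,\frac{\log^{3/2}p}{\sqrt p},
\]
which tends to zero. \qed

\section{Proof of Lemma~\ref{lem:point}}\label{app:point}

\paragraph{The nonlinear terms.} Let $(y_\nu)$ list the Fourier coefficients of $g$, $\xi_1$ and $\xi_2$. These are the quadratic variables $v_k(\hat\gamma_k-\gamma_k)$ and, for the LS fit, the linear variables $X_t/\sqrt n$ with $t\in E$. We claim that
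\begin{equation}\label{eq:cum}
\sum_{\nu_1,\dots,\nu_r}|\mathrm{cum}(y_{\nu_1},\dots,y_{\nu_r})|\le r!\,(C\eps)^r,\qquad r\ge1 .
\end{equation}
For $r=1$ the sum is at most $\sum_{|k|\le2p}|k||\gamma_k|/n\lesssim\eps^2$.

For $r\ge2$, Wick's formula writes the cumulant as a sum over at most $2^rr!$ connected pairings. Each is a cycle of quadratic variables, or a path whose two ends are linear variables. Let $B$ be the $n\times n$ matrix with entries $1\{|s-t|\le2p\}$, and let $\Gamma=(|\gamma_{s-t}|)$. The matrix $B\Gamma$ has entries $O(1)$ and row sums $O(p)$. After summing absolute values over the indices, a cycle and a path contribute at most
\[
n^{-r}\,\mathrm{tr}\big((B\Gamma)^r\big)\qquad\text{and}\qquad n^{1-r}\,1_E^\top\Gamma(B\Gamma)^{r-2}1_E ,
\]
respectively. Both are at most $C^r(p/n)^{r-1}\le(C\eps)^r$. This proves \eqref{eq:cum}.

There are at most $2^ss!$ partitions of an $s$-element set into linearly ordered blocks. So the moment-cumulant formula gives
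\[
\sum_{\nu_1,\dots,\nu_s}|\EE\,y_{\nu_1}\cdots y_{\nu_s}|\le(Cs\eps)^s .
\]
Now write $\cA=\sum_\nu y_\nu\cA_\nu$. By Fact~\ref{fact:baxter}, the deterministic operators $\cA_\nu$ and the vector $H^\star$ are uniformly bounded for the $\ell^1$ norm of Fourier coefficients. Expanding $\Delta^t=\cA^tH^\star$, we get, uniformly in $\theta$,
\begin{equation}\label{eq:early}
|\EE\Delta^1(\theta)|\lesssim\eps^2,\qquad\big(\EE|\Delta^t(\theta)|^2\big)^{1/2}\le(Ct\eps)^t .
\end{equation}
Let $t_1=\lfloor\eps^{-1/2}\rfloor$. By \eqref{eq:early}, $\sum_{t=2}^{t_1}|\Delta^t(\theta)|$ has mean $O(\eps^2)$. By \eqref{eq:all}, with probability tending to one, the later increments have total supremum norm at most $\kappa2^{-t_1}=O(\eps^2)$. Writing $u=-\cK((I-f)h^\star)$, we conclude that
\[
\hat h(\theta)=h^\star(\theta)+u(\theta)+O_\PP(\eps^2),\qquad\hat h_0=h_0^\star+u_0+O_\PP(\eps^2).
\]

\paragraph{The linear term.} Let $Q(b)=\int(I-\EE I)\,b$. By Fact~\ref{fact:var},
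\begin{equation}\label{eq:Q}
\EE|Q(b)|^2\lesssim\|b\|_2^2/n .
\end{equation}
Let $k_\theta(\omega)=\sum_{j=0}^pe^{ij(\omega-\theta)}$, which represents evaluation at $\theta$ on $\cP$. Since $\cK$ is self-adjoint, the first bound in \eqref{eq:early} gives
\[
u(\theta)=-Q\big(h^\star\,\overline{\cK k_\theta}\big)+O(\eps^2),\qquad u_0=-Q(|h^\star|^2)+O(\eps^2).
\]
By \eqref{eq:Q}, $u_0=o_\PP(\eps)$ and $S(\theta)=Q(\overline{k_\theta})=O_\PP(\eps)$.

The function $|k_\theta|^2/(p+1)$ is a Fej\'er kernel centered at $\theta$. The density $f$ is continuous, and $h^\star$ converges uniformly to a continuous function. Hence $(f-f(\theta))k_\theta$ and $(h^\star-h^\star(\theta))k_\theta$ both have $L^2$ norm $o(\sqrt p)$. Since $\cK(fk_\theta)=k_\theta$, it follows that
\[
\Big\|\frac{h^\star\,\overline{\cK k_\theta}}{h^\star(\theta)}-\frac{\overline{k_\theta}}{f(\theta)}\Big\|_2=o(\sqrt p).
\]
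By \eqref{eq:Q}, $u(\theta)/h^\star(\theta)=-S(\theta)/f(\theta)+o_\PP(\eps)$. This proves the two expansions.

\paragraph{The normal limit.} This is the classical limit for the truncated periodogram; we include the argument. Let $d_\theta(\omega)=\sum_{|k|\le p}\cos(k\theta)e^{ik\omega}$. Then $2\,\mathrm{Re}\,S(\theta)=Q(d_\theta)+O_\PP(n^{-1/2})$. Fix real numbers $c_j$, and set
\[
b=\sum_j\frac{c_j\,d_{\theta_j}}{f(\theta_j)},\qquad\tilde b=\sum_jc_j\,d_{\theta_j}.
\]
Since $f$ is even and continuous, $\|fb-\tilde b\|_2=o(\sqrt p)$. Expanding $f$ in its Fourier series gives
\[
|T_n(f)T_n(b)-T_n(fb)|\le\|b\|_2\sum_k|\gamma_k|\sqrt{\min(|k|,n)}=o(\sqrt{np}).
\]
Therefore
\[
\mathrm{Var}\,Q(b)=\frac2{n^2}\,\mathrm{tr}\big((T_n(f)T_n(b))^2\big)=\frac2n\|\tilde b\|_2^2+o(\eps^2).
\]
Here $\|d_\theta\|_2^2/p$ tends to $1$ for $0<\theta<\pi$ and to $2$ for $\theta\in\{0,\pi\}$, while the inner products between distinct $d_{\theta_j}$ are $O(1)$. Finally, $Q(b)/\eps$ is a sum of independent centered $\chi_1^2$ variables with weights $O(\eps)$. Lyapunov's theorem and the Cram\'er--Wold device finish the proof. \qed

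\section{Technical lemmas}

\begin{fact}[Bernstein and Nikolskii inequalities \cite{Zyg02}]\label{fact:poly}
Let $U$ be a trigonometric polynomial of degree at most $2p$ with values in a Euclidean space. Then $\|U\|_\infty$ is at most twice the maximum of $|U|$ over $13p$ equally spaced points, and $\|U\|_\infty\le Cp^{1/q}\|U\|_q$ for $q\ge1$. If its coordinates lie in $\cP$, then $\|U\|_\infty\le\sqrt{p+1}\,\|U\|_2$.
\end{fact}

\begin{fact}[Gaussian estimates \cite{BLM13}]\label{fact:gauss}
Let $y$ be a standard normal vector and let $u\ge1$.
\begin{enumerate}
\item[(i)] A real $L$-Lipschitz function of $y$ is within $L\sqrt{2u}$ of its mean with probability at least $1-2e^{-u}$.
\item[(ii)] Let $\PP(y\in\Omega)\ge1/2$, and let $\Lambda:\Omega\to\mathbb{C}^3$ be $L$-Lipschitz. Conditionally on $\Omega$, $\Lambda(y)$ has variance at most $CL^2$ and is within $CL\sqrt u$ of its conditional mean with probability at least $1-Ce^{-u}$.
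\item[(iii)] For symmetric $A$, the variable $y^\top Ay$ has variance $2|A|^2$. It is within $2|A|\sqrt u+2\|A\|u$ of its mean with probability at least $1-2e^{-u}$.
\item[(iv)] If $b_1,\dots,b_J$ are at mutual distance at least $\eta$, then $\EE\max_j\langle y,b_j\rangle\ge c\eta\sqrt{\log J}$.
\end{enumerate}
\end{fact}

Part (ii) follows from (i). Extend each real coordinate of $\Lambda$ to an $L$-Lipschitz function on the whole space. Conditioning on $\Omega$ at most doubles tail probabilities, and so moves the mean by $O(L)$.

\begin{fact}\label{fact:var}
Under Assumption~\ref{as2}, $\mathrm{Var}(X^\top AX)\lesssim|A|^2$ for every real $n\times n$ matrix $A$.
\end{fact}

Indeed, $X=\Psi\zeta$ with $\|\Psi\|\le\sum_j|\psi_j|$. By independence, the variance is at most $C\,\EE\zeta_0^4\,|\Psi^\top A\Psi|^2$.

\begin{fact}[Baxter \cite{Bax62,Bax63}]\label{fact:baxter}
Suppose $\sum_k|\gamma_k|<\infty$ and $\min f>0$. Then $T^{-1}$ is bounded, uniformly in $p$, for the $\ell^1$ norm of Fourier coefficients. The prediction error filter $a^\infty$ based on the infinite past is absolutely summable, $\sum_ja_j^\infty z^j$ has no zero in the closed unit disc, and $f=\sigma^2/|a^\infty|^2$. In particular $a^\infty(0)=\sigma/\sqrt{f(0)}$. Moreover,
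\[
\sum_j|a_j^\star-a_j^\infty|+|\sigma_p^2-\sigma^2|+\|f_p-f\|_\infty\lesssim\sum_{j>p}|a_j^\infty| .
\]
\end{fact}

\end{document}
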